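# Nested simplex differences match every deterministic derivative approximation under bounded noise, up to polylogarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximating the order-$P$ derivative of a function on $\mathbb R^n$ from values with bounded worst-case noise, given a bound on the derivative of a fixed higher order. We prove that every deterministic method with $N$ function evaluations, even an adaptive or nonlinear one, can be replaced by a nonadaptive method that computes only nested simplex differences and then solves a convex feasibility problem. The number of evaluations and the worst-case error grow by at most a power of $\log N$, with constants independent of $n$. One replacement works simultaneously for every seminorm in which the error may be measured. As a consequence, we determine the best deterministic accuracy, up to a power of $\log N$, for every linear image of the Hessian in the Euclidean norm. This includes every subset of entries and the Hessian-vector product.

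## 1 Introduction

Derivative-free optimization methods often need only part of a derivative, such as the diagonal of the Hessian or its product with a vector. Jarry-Bolduc and Planiden [16] showed how to obtain such parts from the generalized simplex Hessian (GSH) of [15], by choosing an outer matrix of directions $S$ and inner matrices $T_1,\dots,T_m$. They extended the construction recursively to order-$P$ derivatives, and proposed it as a single tool for all Hessian approximation tasks. This raises the question of what is lost by using only this tool. Could scattered points, adaptivity or a nonlinear reconstruction do much better on some task?

With exact function values, a consistent formula reaches any accuracy once its radius is small enough. We therefore compare methods in the presence of bounded noise. Error bounds for particular formulas, with or without noise, can be found in [2, 3, 5, 9]. Davydov and Schaback [7, 8] study optimal weights and convergence orders for given nodes in a fixed dimension. Jin et al. [17] obtain nearly matching bounds on the noise that randomized methods can tolerate when seeking second-order stationary points. These works do not compare a family of formulas with all sample sets on all tasks.

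Our main result, Theorem 8, makes this comparison for deterministic methods and functions with a bounded derivative of order $k>P$. Given any such method with $N$ evaluations, there is a nested simplex method with $N(\log N)^{O(1)}$ evaluations whose worst-case error is larger by a factor of at most $(\log N)^{O(1)}$, in every seminorm at once. The constants depend only on $k$. The nested method differs from that of [16] in two respects: its differences are extrapolated to the order that the smoothness allows, and a convex feasibility problem replaces the pseudoinverses.

The theorem reduces lower bounds for arbitrary deterministic methods to statements about matrices of directions. We use it to find the best accuracy, up to logarithms, for any Euclidean measure of the Hessian error. For example, suppose that the third derivative is bounded by $L$ and the noise by $\varepsilon$. Then the product of the Hessian with a unit vector can be approximated to within $2.04\,n^{1/4}L^{2/3}\varepsilon^{1/3}$ using $4n$ evaluations, and no deterministic method with polynomially many evaluations improves the exponent $1/4$.

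The proof is an extension argument of Whitney type. The constants in the theory of Fefferman and Klartag [12] depend on the dimension, as do those of Chang [4], so we work with partitions of the sample set itself. This follows the approach of Lee and Naor [18] to Lipschitz extension. We borrow ball growing from [1, 19], and the use of a random order to limit the number of relevant scales from [6, 11]. Testing a method on a pair $\pm f$ is standard in optimal recovery [21].

Section 2 defines the model and the nested methods, and Section 3 proves the main theorem. Section 4 treats parts of the Hessian, and Section 5 treats blocks of order-$P$ derivatives. Section 6 discusses what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\overline B(x;r)$ for a closed ball and $\Pi_U$ for the orthogonal projection onto a subspace $U$. Let $\mathbb S^j$ be the space of symmetric $j$-linear forms on $\mathbb R^n$, with $\mathbb S^0=\mathbb R$ and
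$$\|A\|=\max\{|A[v_1,\dots,v_j]|:\|v_1\|=\dots=\|v_j\|=1\}.$$
For $A\in\mathbb S^j$, the form $A[s]\in\mathbb S^{j-1}$ is obtained by fixing one argument, and $A[x]^j=A[x,\dots,x]$. In these norms, the product rule, the chain rule and Taylor's theorem give estimates that do not involve $n$.

Fix integers $P,q\ge1$ and put $k=P+q$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line. Fix a point of interest $x^0$ and numbers $L,\varepsilon>0$. A pair $(f,\tilde f)$ is *admissible* if $f\in\mathcal C^k(\mathbb R^n)$ and
$$\|\nabla^kf(x)\|\le L,\qquad|\tilde f(x)-f(x)|\le\varepsilon\qquad\text{for all }x\in\mathbb R^n.$$
For $P=2$, the cases $q=1$ and $q=2$ correspond to the smoothness used in [16] for the GSH and its centered version.

**Definition 1 (Method, target, error).** A *method with $N$ evaluations* is a deterministic procedure $\mathcal M$ that evaluates $\tilde f$ at no more than $N$ points and returns $\mathcal M(\tilde f)\in\mathbb S^P$. Each point may depend on the earlier values, and the procedure may use $L$ and $\varepsilon$. A *target* is a seminorm $p$ on $\mathbb S^P$. The *error* of $\mathcal M$ is
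$$\operatorname{err}(\mathcal M,p)=\sup_{(f,\tilde f)\text{ admissible}}p\big(\mathcal M(\tilde f)-\nabla^Pf(x^0)\big)\in[0,\infty].$$

The target specifies which part of the derivative is wanted and how the error is measured. For instance, $p(H)=\|Hv\|$ describes a Hessian-vector product.

Replacing $f$ by $\varepsilon^{-1}f\big(x^0+(\varepsilon/L)^{1/k}\,\cdot\,\big)$ reduces the problem to
$$x^0=0,\qquad L=\varepsilon=1,$$
and divides every error by
$$\eta=L^{P/k}\varepsilon^{q/k}.$$
We use this normalization in all definitions and proofs, and restore $\eta$ in the statements of Sections 4 and 5.

For $1\le j\le P$ and $s\in\mathbb R^n$, define
$$\delta_j^sg(x)=\sum_{i=1}^{k-j}\frac{(-1)^{i-1}}{i}\binom{k-j}{i}\big(g(x+is)-g(x)\big).$$
This classical formula returns $\nabla g(x)[s]$ when $g$ is a polynomial of degree at most $k-j$. Taylor's theorem therefore gives
$$|\delta_j^sg(x)-\nabla g(x)[s]|\le C\|s\|^{k-j+1}\sup\|\nabla^{k-j+1}g\|.\tag{1}$$

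**Definition 2 (Direction tree).** A *direction tree* $\mathcal T$ of height $j\le P$ is a finite rooted tree whose leaves are all at distance $j$ from the root, and whose edges carry vectors of $\mathbb R^n$ called *directions*. The height of a vertex is its distance to the leaves below it, and $|\mathcal T|$ is the number of vertices. If $j=P$ and the path from the root to a leaf $v$ carries $s_P,\dots,s_1$, the *nested simplex difference* at $v$ is
$$d_v=\delta_1^{s_1}\cdots\delta_P^{s_P}\tilde f(0).$$

Each $d_v$ needs at most $k^P$ evaluations. It is a fixed linear combination of the mixed forward differences from which the order-$P$ formula of [16] is built. A tree of height 2 is the same as a choice of matrices $S,T_1,\dots,T_m$. When $P=2$ and $q=1$, its sample points are those of the GSH over $S$ and the matrices $[\,T_j\ \ 2T_j\,]$.

**Definition 3 (Consistent labelling).** A *labelling* assigns a form $A_v\in\mathbb S^j$ to each vertex $v$ of height $j$. It is *$\kappa$-consistent* with leaf data $(d_v)$ if $|A_v-d_v|\le\kappa$ at every leaf, and
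$$\|A_v[s]-A_w\|\le\kappa\|s\|^{k-j+1}\tag{2}$$
for every edge with direction $s$ from a vertex $v$ of height $j$ to a child $w$. Let $\mathcal K(\mathcal T)$ be the set of root labels of labellings that are 1-consistent with zero data. For a tree of height $P$, put
$$\operatorname{rad}(\mathcal T,p)=\sup\{p(A):A\in\mathcal K(\mathcal T)\}.$$

**Proposition 4 (Error bound for a tree).** There is a constant $\kappa$, depending only on $k$, with the following property. For every tree $\mathcal T$ of height $P$ and every admissible pair, some labelling is $\kappa$-consistent with the nested simplex differences. The root label of any such labelling lies in $\nabla^Pf(0)+2\kappa\,\mathcal K(\mathcal T)$.

*Proof.* If a vertex $v$ of height $j$ is reached through $s_P,\dots,s_{j+1}$, set
$$f_v=\delta_{j+1}^{s_{j+1}}\cdots\delta_P^{s_P}f,\qquad A_v=\nabla^jf_v(0).$$
Then $\|\nabla^kf_v\|\le C$. For the child $w$ reached through $s$, we have $A_w=\delta_j^s(\nabla^{j-1}f_v)(0)$. Applying (1) to $\nabla^{j-1}f_v$, evaluated on fixed unit vectors, gives (2) for a suitable $\kappa$. At a leaf, $|A_v-d_v|\le C$ because $|\tilde f-f|\le1$. The root label is $\nabla^Pf(0)$. Finally, the difference of two $\kappa$-consistent labellings is $2\kappa$-consistent with zero data. ∎

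The *tree method* $\mathcal M_{\mathcal T}$ computes the numbers $d_v$, finds a $\kappa$-consistent labelling (say, the one whose entries have the least sum of squares), and returns its root label. It is nonadaptive, uses at most $k^P$ evaluations per leaf, and satisfies
$$\operatorname{err}(\mathcal M_{\mathcal T},p)\le2\kappa\operatorname{rad}(\mathcal T,p)\qquad\text{for every target }p.\tag{3}$$
The constraints are convex. For Hessians they are second-order cone constraints.

## 3 Replacing an arbitrary method by a tree method

Given a sample set $X$, we construct a tree such that any derivative the tree fails to detect is also hard to detect from values on $X$. For a nonempty finite set $X\subset\mathbb R^n$, put
$$\ell=1+\lfloor\log_2|X|\rfloor,\qquad\text{so that}\quad|X|<2^\ell.$$
We begin with a partition of unity whose bounds do not involve the dimension.

**Lemma 5.** For every $h>0$, there are a partition $\mathcal Q$ of $X$, points $z_Q\in Q$ and $\mathcal C^\infty$ functions $\phi_Q\ge0$ on $\mathbb R^n$, for $Q\in\mathcal Q$, such that:

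1. $\operatorname{supp}\phi_Q\subset\overline B(z_Q;h)$;
2. $\sum_Q\phi_Q=1$ on $X$;
3. each point of $\mathbb R^n$ belongs to at most $\ell$ of the supports;
4. $\|\nabla^m\phi_Q\|\le C(\ell^3/h)^m$ on $\mathbb R^n$ for $0\le m\le k$.

*Proof.* Let $\rho=h/\ell$. We form the partition in rounds. At the start of a round, let $Y$ be the set of points not yet assigned. While $Y$ is nonempty, choose $z\in Y$ and the least integer $i\ge0$ such that
$$|Y\cap\overline B(z;(i+1)\rho)|\le2\,|Y\cap\overline B(z;i\rho)|.$$
Since $|X|<2^\ell$, we have $i\le\ell-1$. Add $Q=Y\cap\overline B(z;i\rho)$ to the partition, set $z_Q=z$, and remove $\overline B(z;(i+1)\rho)$ from $Y$.

Sets formed in the same round are more than $\rho$ apart. Each round assigns at least half of the remaining points, so there are at most $\ell$ rounds.

Fix a $\mathcal C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/2]$ and 1 on $[1,\infty)$. Define
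$$\sigma_Q(y)=\sum_{x\in Q}\Big(1+\frac{12\|y-x\|^2}{\rho^2}\Big)^{-\ell},\qquad\beta_Q=\chi\circ\sigma_Q.$$
We have $\sigma_Q\ge1$ on $Q$, and $\sigma_Q<2^\ell4^{-\ell}\le1/2$ at distance at least $\rho/2$ from $Q$. Thus $\beta_Q=1$ on $Q$, its support lies in $\overline B(z_Q;h)$, and supports from the same round are disjoint.

The function $u(y)=1+12\|y-x\|^2/\rho^2$ satisfies $\|\nabla^mu\|\le Cu/\rho^m$. The chain rule then gives $\|\nabla^m\sigma_Q\|\le C(\ell/\rho)^m\sigma_Q$. Since $\beta_Q$ is constant on $\{\sigma_Q>1\}$, it follows that $\|\nabla^m\beta_Q\|\le C(\ell/\rho)^m$.

Let $\psi(t)=\chi(t)/t$, with $\psi(0)=0$, and set
$$\phi_Q=\beta_Q\cdot\psi\Big(\sum_{Q'}\beta_{Q'}\Big).$$
Properties 1–3 follow. Near any point, the inner sum has at most $\ell$ nonzero terms, and $\psi$ and its derivatives are bounded. Hence $\|\nabla^m\phi_Q\|\le C(\ell^2/\rho)^m$, which is property 4. ∎

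The distances in $X$ may span arbitrarily many scales. The next lemma, a form of the bound on least-element lists in [6], ensures that only $O(\ell)$ of them matter at any one point. Given a total order on $X$ and a point $x\in X$, let $\operatorname{first}(x,r)$ be the first point of $X\cap\overline B(x;r)$.

**Lemma 6.** If $0\in X$, there is an order on $X$, starting with $0$, such that for each $x\in X$ the step function $r\mapsto\operatorname{first}(x,r)$ has at most $2\ell$ jumps.

*Proof.* Order $X\setminus\{0\}$ uniformly at random. Fix $x\in X$ and list $X\setminus\{0\}$ by nondecreasing distance from $x$. Call an entry a record if it precedes all earlier entries of the list in the random order. The $i$th entry is a record with probability $1/i$, and these events are independent. The number $R_x$ of records therefore satisfies
$$\mathbb E\,2^{R_x}=\prod_{i=1}^{|X|-1}\Big(1+\frac1i\Big)=|X|.$$
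Consequently $\Pr(R_x\ge2\ell)\le|X|4^{-\ell}<1/|X|$, and some order has $R_x<2\ell$ for every $x$. Every nonzero value of $\operatorname{first}(x,\cdot)$ is a record. As $r$ increases, the value can only move earlier in the order, so the claim follows. ∎

The following proposition is the main step. Its induction on the degree follows the recursion that defines simplex derivatives.

**Proposition 7.** Let $0\le j\le P$, and let $X$ be a finite set containing $0$. There is a direction tree $\mathcal T$ of height $j$ with
$$|\mathcal T|\le C|X|\ell^{3j}$$
that has the following property. For every $A\in\mathcal K(\mathcal T)$, there is a function $g\in\mathcal C^\infty(\mathbb R^n)$ that vanishes near $0$ and satisfies
$$\sup_{y\in\mathbb R^n}\|\nabla^kg(y)\|\le C\ell^{3(k+1)j},\qquad\max_{x\in X}|g(x)-A[x]^j|\le C\ell^{3(k+1)j}.$$

*Proof.* For $j=0$, take a single leaf. Then $\mathcal K(\mathcal T)=[-1,1]$, and $g=0$ works. Suppose that $j\ge1$ and that the result holds for $j-1$ and all finite sets containing $0$.

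*Step 1: centers and links.* Fix an order from Lemma 6. Put $h_i=2^i$ for $0\le i\le I$, where $h_I\ge\max_{x\in X}\|x\|$. Let $\mathcal Q_i$ be the partition from Lemma 5 at scale $h_i$. Sets belonging to different scales are regarded as distinct. For $Q\in\mathcal Q_i$, define the center
$$c_Q=\operatorname{first}(z_Q,4h_i).$$
Then $c_Q=0$ for $Q\in\mathcal Q_I$, and
$$\|y-c_Q\|\le5h_i\qquad\text{for }Q\in\mathcal Q_i,\ y\in\operatorname{supp}\phi_Q.\tag{4}$$

For a pair $e=(Q,Q')\in\mathcal Q_i\times\mathcal Q_{i+1}$, write
$$\phi_e=\phi_Q\phi_{Q'},\qquad s_e=c_Q-c_{Q'},\qquad X_e=\{x\in X:\phi_e(x)\ne0\}.$$
Call $e$ a *link* at scale $h_i$ if $s_e\ne0$ and $X_e\ne\emptyset$. By (4), a link satisfies $\|s_e\|\le15h_i$. We claim that
$$\text{each }y\in\mathbb R^n\text{ lies in }\operatorname{supp}\phi_e\text{ for at most }6\ell^3\text{ links, and }0\text{ lies in none.}\tag{5}$$

Let $x$ be a point of $X$ nearest to $y$. If $y\in\operatorname{supp}\phi_Q$ with $Q\in\mathcal Q_i$, then $\|y-x\|\le\|y-z_Q\|\le h_i$. Hence
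$$\overline B(x;2h_i)\subset\overline B(z_Q;4h_i)\subset\overline B(x;6h_i).$$
So if $y\in\operatorname{supp}\phi_e$ for a link at scale $h_i$, the two balls that define $c_Q$ and $c_{Q'}$ both contain $\overline B(x;2h_i)$ and lie in $\overline B(x;12h_i)$. Since $c_Q\ne c_{Q'}$, the function $\operatorname{first}(x,\cdot)$ has a jump in $(2h_i,12h_i]$.

Each jump belongs to at most three of these intervals. Thus at most $6\ell$ scales occur, and each contributes at most $\ell^2$ pairs. If $y=0$, then $x=0$ and there are no jumps. This proves (5).

*Step 2: lowering the degree.* For $A\in\mathbb S^j$ and $x\in X$, put
$$F_i(x)=\sum_{Q\in\mathcal Q_i}\phi_Q(x)A[x-c_Q]^j.$$
Both $(\phi_Q)_{Q\in\mathcal Q_i}$ and $(\phi_{Q'})_{Q'\in\mathcal Q_{i+1}}$ sum to 1 on $X$. Therefore $F_I(x)=A[x]^j$ and
$$F_{i+1}(x)-F_i(x)=\sum_{\text{links }e=(Q,Q')\text{ at scale }h_i}\phi_e(x)\big(A[x-c_{Q'}]^j-A[x-c_Q]^j\big).$$
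Choose $a_0,\dots,a_{j-1}$ such that $j\int_0^1u(t)\,dt=\sum_\nu a_\nu u(\nu)$ for all polynomials $u$ of degree less than $j$. With $c_{e,\nu}=c_Q-\nu s_e$, the difference in parentheses equals
$$j\int_0^1A[s_e][x-c_Q+ts_e]^{j-1}dt=\sum_{\nu=0}^{j-1}a_\nu A[s_e][x-c_{e,\nu}]^{j-1}.$$
Summing over the scales gives, for $x\in X$,
$$A[x]^j=F_0(x)+\sum_{\text{links }e}\phi_e(x)\sum_{\nu=0}^{j-1}a_\nu A[s_e][x-c_{e,\nu}]^{j-1}.\tag{6}$$

*Step 3: the tree.* We attach two kinds of branches to the root.

- For each link $e$, apply the induction hypothesis to
$$Y_e=\{0\}\cup\bigcup_{\nu=0}^{j-1}(X_e-c_{e,\nu}).$$
Attach the resulting tree $\mathcal T_e$, of height $j-1$, by an edge with direction $s_e$.
- For each $x\in X$ and $Q\in\mathcal Q_0$ with $\phi_Q(x)\ne0$, attach a path of $j$ edges, all with direction $x-c_Q$.

We have $|Y_e|\le(j+1)|X_e|$, so the logarithmic parameter of $Y_e$ is at most $C\ell$. By (5), $\sum_e|X_e|\le6\ell^3|X|$. It follows that
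$$|\mathcal T|\le1+j\ell|X|+C\ell^{3(j-1)}\sum_e|X_e|\le C|X|\ell^{3j}.$$

*Step 4: the function.* Let $A\in\mathcal K(\mathcal T)$, and fix a labelling with root label $A$ that is 1-consistent with zero data.

Consider first a path of the second kind, with direction $s$. By (2), the value of the label on $(s,\dots,s)$ changes by at most $\|s\|^k$ along each edge. Since $\|s\|\le5$, we get $|A[s]^j|\le1+j5^k$. Hence
$$|F_0(x)|\le C\qquad\text{for }x\in X.\tag{7}$$

Now let $e$ be a link at scale $h_i$, and let $A_e\in\mathcal K(\mathcal T_e)$ be the label of the root of $\mathcal T_e$. The induction hypothesis gives a function $g_e$ for $A_e$. Let $\Lambda=C\ell^{3(k+1)(j-1)}\ge1$ be a common bound in its two estimates for all links. Define
$$G_e(y)=g_e(y)+(A[s_e]-A_e)[y]^{j-1}.$$
Then
$$|G_e(y)-A[s_e][y]^{j-1}|\le\Lambda\qquad\text{for }y\in Y_e.\tag{8}$$
Since $g_e$ vanishes near $0$, Taylor's theorem gives $\|\nabla^mg_e(y)\|\le\Lambda\|y\|^{k-m}$ for $0\le m\le k$. By (2), $\|A[s_e]-A_e\|\le(15h_i)^{k-j+1}$. Moreover, $\|y-c_{e,\nu}\|\le Ch_i$ on $\operatorname{supp}\phi_e$. Together these give
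$$\|\nabla^mG_e(y-c_{e,\nu})\|\le C\Lambda h_i^{k-m}\qquad\text{for }y\in\operatorname{supp}\phi_e,\ 0\le m\le k.\tag{9}$$

Set
$$g(y)=\sum_{\text{links }e}\phi_e(y)\sum_{\nu=0}^{j-1}a_\nu G_e(y-c_{e,\nu}).$$
The sum is finite, so $g$ is smooth, and it vanishes near $0$ by (5). From (5)–(8), we get $|g(x)-A[x]^j|\le C\ell^3\Lambda$ on $X$.

Finally, Lemma 5 gives $\|\nabla^m\phi_e\|\le C(\ell^3/h_i)^m$. By (9) and the product rule, each link contributes at most $C\ell^{3k}\Lambda$ to $\|\nabla^kg\|$, because the powers of $h_i$ cancel. By (5), $\|\nabla^kg\|\le C\ell^{3k+3}\Lambda$. This completes the induction. ∎

**Theorem 8 (Near-optimality of tree methods).** Let $\mathcal M$ be any deterministic method with $N\ge2$ evaluations, in the model of Definition 1. There is a direction tree $\mathcal T$ of height $P$, with $|\mathcal T|\le CN(\log N)^{3P}$, such that for every target $p$,
$$\operatorname{err}(\mathcal M_{\mathcal T},p)\le2\kappa\operatorname{rad}(\mathcal T,p)\le C(\log N)^{3(k+1)P}\operatorname{err}(\mathcal M,p).$$
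In particular, $\mathcal M_{\mathcal T}$ uses at most $CN(\log N)^{3P}$ evaluations. The tree does not depend on $p$, and $C$ depends only on $k$.

*Proof.* Run $\mathcal M$ on $\tilde f=0$. Let $X$ consist of $0$ and the points that it evaluates, and let $B$ be its output. Take the tree from Proposition 7 with $j=P$, and let $\Lambda\le C(\log N)^{3(k+1)P}$ be the bound in that proposition.

Given $A\in\mathcal K(\mathcal T)$, take the corresponding $g$ and put
$$f(y)=\frac{A[y]^P-g(y)}{\Lambda}.$$
Since $k>P$, we have $\|\nabla^kf\|\le1$. Also $|f|\le1$ on $X$, and $\nabla^Pf(0)=P!A/\Lambda$.

Let $\tilde f$ equal $0$ on $X$ and $f$ elsewhere. Both $(f,\tilde f)$ and $(-f,-\tilde f)$ are admissible. On each of them, $\mathcal M$ sees only zeros and returns $B$. By the triangle inequality,
$$2\operatorname{err}(\mathcal M,p)\ge p(B-P!A/\Lambda)+p(B+P!A/\Lambda)\ge2P!\,p(A)/\Lambda.$$
Taking the supremum over $A$ proves the second inequality. The first is (3). ∎

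No poisedness, separation or bound on the radius is required of the sample set of $\mathcal M$. In the next two sections, we obtain lower bounds for all deterministic methods by finding a large element of $\mathcal K(\mathcal T)$ for an arbitrary tree.

## 4 Approximating part of the Hessian

In this section $P=2$ and
$$\theta=\frac q{q+1}.$$
For the tree given by $S=[s^1\ \cdots\ s^m]$ and $T_1,\dots,T_m$, the set $\mathcal K(\mathcal T)$ consists of the symmetric matrices $H$ for which there are vectors $y^1,\dots,y^m$ with
$$\|Hs^j-y^j\|\le\|s^j\|^{q+1},\qquad|t^\top y^j|\le1+\|t\|^k\quad\text{for every column }t\text{ of }T_j.\tag{10}$$

### 4.1 Approximating a linear image of the Hessian

Call a target *Euclidean* if $p(H)=\|\mathcal A(H)\|$ for a linear map $\mathcal A$ from $\mathbb S^2$ to a Euclidean space. A *cover* of $p$ is a finite family of weights $\mu_j\ge0$, unit vectors $w^j$ and nonzero subspaces $U_j$ such that
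$$p(H)^2\le\sum_j\mu_j\|\Pi_{U_j}Hw^j\|^2\qquad\text{for all }H\in\mathbb S^2.$$
Its *cost* is $\sum_j\mu_j(\dim U_j)^\theta$. Let $\Psi(p)$ be the infimum of the costs of all covers.

**Theorem 9 (Best accuracy for a Euclidean target).** Let $p$ be a Euclidean target.

1. A cover of cost $\Gamma$ gives a tree method with at most $k^2\sum_j\dim U_j$ evaluations and error at most $C\sqrt\Gamma\,\eta$. Some tree method with at most $Cn^5$ evaluations has error at most $C\sqrt{\Psi(p)}\,\eta$.
2. Every deterministic method with $N\ge2$ evaluations has error at least
$$c\,(\log N)^{-(6k+7)}\sqrt{\Psi(p)}\,\eta.$$

*Proof.* (1) Put $d_j=\dim U_j$. Take
$$s^j=d_j^{1/(2q+2)}w^j,\tag{11}$$
and let the columns of $T_j$ be an orthonormal basis of $U_j$. If $H$ satisfies (10), then $\|Hs^j-y^j\|\le\sqrt{d_j}$ and $\|\Pi_{U_j}y^j\|\le2\sqrt{d_j}$. Therefore
$$\|\Pi_{U_j}Hw^j\|\le3\sqrt{d_j}/\|s^j\|=3d_j^{\theta/2}.$$
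Hence $\operatorname{rad}(\mathcal T,p)\le3\sqrt\Gamma$, and (3) applies.

Let $\mathcal D$ be the convex hull of the zero form and all quadratic forms $H\mapsto(\dim U)^{-\theta}\|\Pi_UHw\|^2$ with $\|w\|=1$ and $U\ne\{0\}$. This set is compact and contains a positive definite form, and
$$\Psi(p)=\min\{t\ge0:p^2\le tQ\text{ for some }Q\in\mathcal D\}.$$
The space of quadratic forms on $\mathbb S^2$ has dimension at most $n^4$. By Carathéodory's theorem, some optimal cover has at most $n^4+1$ members.

(2) We may assume that $\Psi=\Psi(p)>0$. Let $\mathcal D_+$ be the cone of positive semidefinite quadratic forms. The form $2p^2/\Psi$ lies outside the closed convex set $\mathcal D-\mathcal D_+$, which contains $0$. So there is a linear functional that is at most 1 on this set and exceeds 1 at $2p^2/\Psi$. It is nonnegative on $\mathcal D_+$, and hence has the form $Q\mapsto\mathbb E\,Q(H)$ for a centered Gaussian symmetric matrix $H$. Thus
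$$\mathbb E\,p(H)^2\ge\Psi/2,\qquad\mathbb E\|\Pi_UHs\|^2\le(\dim U)^\theta\|s\|^2\quad\text{for all }U\text{ and }s.\tag{12}$$

Let $\mathcal T$ be the tree that Theorem 8 associates with the method. Fix a column $s^j$, and put $h=\|s^j\|$ and $d=\min\{n,\lfloor h^{2q+2}\rfloor\}$. Let $U$ be spanned by $d$ leading eigenvectors of the covariance of $Hs^j$, and set $y^j=Hs^j-\Pi_UHs^j$. By (12),
$$\mathbb E\|Hs^j-y^j\|^2\le h^2d^\theta\le h^{2q+2}.$$
If $d=n$, then $y^j=0$. Otherwise, (12) shows that the $d+1$ largest eigenvalues sum to at most $h^2(d+1)^\theta$. The smallest of them is then at most $h^2(d+1)^{-1/(q+1)}\le1$. In both cases,
$$\mathbb E(t^\top y^j)^2\le\|t\|^2\le(1+\|t\|^k)^2.$$
So every constraint in (10) holds in mean square.

For a centered Gaussian vector $\xi$ with $\mathbb E\|\xi\|^2=\sigma^2>0$, the variable $\|\xi\|^2/\sigma^2$ is a convex combination of squares of standard normal variables. Hence $\mathbb E\exp(\|\xi\|^2/4\sigma^2)\le\sqrt2$ and $\mathbb E\|\xi\|^4\le3\sigma^4$. The Markov and Paley–Zygmund inequalities give
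$$\Pr(\|\xi\|>\tau\sigma)\le\sqrt2\,e^{-\tau^2/4},\qquad\Pr(\|\xi\|^2\ge\sigma^2/2)\ge\tfrac1{12}.$$

Take $\tau=2\sqrt{\log(24|\mathcal T|)}\le C\sqrt{\log N}$. There are fewer than $|\mathcal T|$ constraints in (10), so $H/\tau\notin\mathcal K(\mathcal T)$ with probability at most $\sqrt2/24<1/12$. On the other hand, $p(H)^2\ge\Psi/4$ with probability at least $1/12$. Consequently $\operatorname{rad}(\mathcal T,p)\ge\sqrt\Psi/(2\tau)$, and Theorem 8 completes the proof. ∎

Equation (11) gives a rule for the radii. An outer direction that serves $d$ orthogonal inner directions is taken $d^{1/(2q+2)}$ times as long as they are.

### 4.2 Approximating a subset of the entries

Let $\Omega\subset\{1,\dots,n\}^2$ be nonempty, and let $p_\Omega(H)^2=\sum_{(i,j)\in\Omega}H_{i,j}^2$. For $E\subset\Omega$, define
$$\gamma_1(E)=\sum_i|\{j:(i,j)\in E\}|^\theta,\qquad\gamma_2(E)=\sum_j|\{i:(i,j)\in E\}|^\theta,$$
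and put
$$\Gamma(\Omega)=\min_{E\subset\Omega}\big(\gamma_1(E)+\gamma_2(\Omega\setminus E)\big).$$
In words, each entry is assigned to its row or to its column, and a row or column that receives $d$ entries costs $d^\theta$.

**Corollary 10 (Best accuracy for a set of entries).** For the target $p_\Omega$, some tree method with at most $k^2|\Omega|$ evaluations has error at most $C\sqrt{\Gamma(\Omega)}\,\eta$. Every deterministic method with $N\ge2$ evaluations has error at least $c(\log N)^{-(6k+7)}\sqrt{\Gamma(\Omega)}\,\eta$.

*Proof.* An optimal assignment is a cover of cost $\Gamma(\Omega)$ by coordinate vectors and coordinate subspaces, whose dimensions sum to $|\Omega|$. By Theorem 9, it remains to show that $\Psi(p_\Omega)\ge\Gamma(\Omega)/4$.

The functions $\gamma_1$ and $\gamma_2$ are nondecreasing and submodular, and vanish at $\emptyset$. For such functions, the polymatroid intersection theorem of Edmonds [10] provides numbers $v_{i,j}\ge0$ with
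$$\sum_{(i,j)\in E}v_{i,j}\le\min\{\gamma_1(E),\gamma_2(E)\}\quad\text{for all }E\subset\Omega,\qquad\sum_{(i,j)\in\Omega}v_{i,j}=\Gamma(\Omega).$$
Set $v_{i,j}=0$ outside $\Omega$. Let $G$ have independent centered Gaussian entries with variances $v_{i,j}$, and let $H=G+G^\top$. Then $\mathbb E\,p_\Omega(H)^2\ge\Gamma(\Omega)$.

Let $\|w\|=1$ and $\dim U=d$. The covariance of $Gw$ is diagonal. If $J$ indexes its $d$ largest diagonal entries, then
$$\mathbb E\|\Pi_UGw\|^2\le\sum_jw_j^2\sum_{i\in J}v_{i,j}\le d^\theta.$$
The same bound holds for $G^\top$, so $\mathbb E\|\Pi_UHw\|^2\le4d^\theta$. Taking expectations in the definition of a cover shows that its cost is at least $\Gamma(\Omega)/4$. ∎

Suppose that every row and every column contains exactly $b$ entries of $\Omega$. Since $d^\theta\ge db^{\theta-1}$ for $d\le b$, we get $\Gamma(\Omega)=nb^\theta$. This covers the diagonal ($b=1$), cyclic bands and the off-diagonal entries ($b=n-1$). For a single row or column, subadditivity of $d\mapsto d^\theta$ gives $\Gamma(\Omega)=n^\theta$.

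### 4.3 Approximating a Hessian-vector product

The model is invariant under orthogonal changes of coordinates, so the case of a single column gives the following result.

**Corollary 11.** Let $\|v\|=1$ and $p(H)=\|Hv\|$. Some tree method with at most $k^2n$ evaluations has error at most $Cn^{q/(2q+2)}\eta$. Every deterministic method with $N\ge2$ evaluations has error at least $c(\log N)^{-(6k+7)}n^{q/(2q+2)}\eta$.

For $q=1$, this rate is attained by composing two standard formulas. Let $\hat g$ be the centered-difference gradient of $\tilde f$ with step $h_1=(3\varepsilon/L)^{1/3}$. Its error is at most
$$\sqrt n\,(\varepsilon/h_1+Lh_1^2/6)=\sqrt n\,Lh_1^2/2.$$
With $h_2=\sqrt2\,n^{1/4}h_1$, we obtain
$$\Big\|\frac{\hat g(x^0+h_2v)-\hat g(x^0)}{h_2}-\nabla^2f(x^0)v\Big\|\le\frac{\sqrt n\,Lh_1^2}{h_2}+\frac{Lh_2}2=Lh_2\le2.04\,n^{1/4}\eta.$$
This uses $4n$ evaluations. By comparison, adding the noise term to the order-1 bound of [16, Section 4] for coordinate directions favors equal radii and gives a bound of order $\sqrt n\,\eta$.

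## 5 Approximating blocks of order-$P$ derivatives

Let $U_1,\dots,U_P$ be subspaces of dimensions $n_1\ge\dots\ge n_P\ge1$. They need not be orthogonal or distinct. Consider the target
$$p(A)=\max\{|A[v_1,\dots,v_P]|:v_j\in U_j,\ \|v_j\|=1\}.$$

**Corollary 12 (Best accuracy for a block).** Put $\Theta=\prod_{j=1}^Pn_j^{q/(2(k-j))}$. For this target, some tree method with at most $k^Pn_1\cdots n_P$ evaluations has error at most $C\Theta\eta$. Every deterministic method with $N\ge2$ evaluations has error at least $c(\log N)^{-(3k+4)P}\Theta\eta$.

*Proof.* Let $r_0=1$ and $r_j=n_j^{1/(2(k-j))}r_{j-1}$. Then $\Theta=r_P^q$ and
$$r_j^{k-j}=\frac{\sqrt{n_j}}{r_{j-1}}\,r_{j-1}^{k-j+1}.\tag{13}$$

For the upper bound, give every vertex of height $j$ the directions $r_{j-1}b$, where $b$ runs through an orthonormal basis of $U_j$. Consider a labelling that is 1-consistent with zero data. Let $e_j$ be the largest norm of a label of height $j$ restricted to $U_1\times\dots\times U_j$. Then $e_0\le1$, and (2) with the Cauchy–Schwarz inequality gives
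$$e_j\le\frac{\sqrt{n_j}}{r_{j-1}}\big(e_{j-1}+r_{j-1}^{k-j+1}\big).$$
By (13), $e_j\le(j+1)r_j^{k-j}$, and (3) applies.

For the lower bound, let $\mathcal T$ be the tree from Theorem 8, and let $\tau=\sqrt{2\log(4P|\mathcal T|)}$. A uniformly random unit vector $u_j\in U_j$ satisfies
$$\Pr\big(|u_j^\top s|>\tau\|s\|/\sqrt{n_j}\big)\le2e^{-\tau^2/2}.$$
We can therefore fix $u_1,\dots,u_P$ such that $|u_j^\top s|\le\tau\|s\|/\sqrt{n_j}$ for all $j$ and all directions $s$ of $\mathcal T$. Define
$$A=\frac{\Theta}{P!\,\tau^P}\sum_\sigma u_{\sigma(1)}\otimes\dots\otimes u_{\sigma(P)},$$
where $\sigma$ runs over all permutations. The numbers $n_{l+1},\dots,n_P$ are the $P-l$ smallest dimensions. So for directions $s_P,\dots,s_{l+1}$ of $\mathcal T$, (13) gives
$$\|A[s_P]\cdots[s_{l+1}]\|\le\Theta\prod_{j>l}\frac{\|s_j\|}{\sqrt{n_j}}=r_l^{k-l}\prod_{j>l}\frac{\|s_j\|}{r_{j-1}}.\tag{14}$$

Label the vertex reached through $s_P,\dots,s_{l+1}$ by $A[s_P]\cdots[s_{l+1}]$ if $\|s_j\|\le r_{j-1}$ for all $j>l$, and by zero otherwise. By (14), the leaf labels lie in $[-1,1]$. The left side of (2) vanishes except at the first edge of a path for which $\|s_j\|>r_{j-1}$. There, (14) bounds it by $r_{j-1}^{k-j}\|s_j\|\le\|s_j\|^{k-j+1}$. Hence $A\in\mathcal K(\mathcal T)$.

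Finally, $A[u_1,\dots,u_P]$ equals $\Theta/(P!\tau^P)$ times the permanent of the Gram matrix of $u_1,\dots,u_P$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [20]. Thus $\operatorname{rad}(\mathcal T,p)\ge\Theta/(P!\tau^P)$. Since $\tau\le C\sqrt{\log N}$, Theorem 8 gives the result. ∎

For example, the vector $\nabla^Pf(x^0)[v,\dots,v,\cdot\,]$ used in tensor methods [13, 14] corresponds to $n_1=n$ and $n_2=\dots=n_P=1$. When $q=1$, this gives $\Theta=n^{1/(2P)}$.

## 6 Conclusion

For bounded worst-case noise and a bounded derivative of order $k$, nested simplex differences match any deterministic method in both cost and accuracy, up to powers of $\log N$. This holds for every part of the derivative and every seminorm, with constants independent of the dimension. It gives a precise form to the versatility claimed for the GSH in [16], and it leads to explicit directions and radii for any set of Hessian entries.

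We have not tried to minimize the powers of $\log N$, and they are large. In particular, our results say nothing about the exact evaluation counts conjectured in [16]. It would be interesting to know whether the losses in Theorem 8 can be reduced to constants.

The proof uses determinism in an essential way, since the function that defeats a method is built from its sample set. Whether random direction trees play the same role among randomized methods remains open.
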